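# The Price of the Ratio Test in Longest-Step Mehrotra-Type Algorithms for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sayadi Shahraki and Mahdavi-Amiri obtain $O(\sqrt r\log\varepsilon^{-1})$ iterations for symmetric cone optimization of rank $r$ by multiplying Mehrotra's corrector by a step length defined through the Jordan product. We study what happens when the ordinary step to the boundary, $\theta$, is used instead. The algorithm takes a full centering step and the longest admissible predictor-corrector step. On linear problems the replacement changes nothing. Over all symmetric cones and all starting points in the wide neighborhood, the worst-case number of iterations needed to halve the duality gap becomes $\Theta(r^{3/4})$. For the weight $\theta^p$ with $1\le p<2$, it is $\Theta(r^{1-p/4})$. A weight $0\le\varphi(\theta)\le\theta$ preserves the $\sqrt r$ bound if and only if $\varphi(\theta)=O(\theta^2)$.

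## Keywords

Interior-Point Algorithm, Mehrotra-Type Algorithm, Ratio Test, Symmetric Cone Programming, Iteration Lower Bound

## 1. Introduction

Mehrotra's method [1] uses the second-order error of a predictor direction as the right-hand side of a corrector. An uncontrolled corrector can prevent convergence [2]. It has therefore been multiplied by the square of the step finally taken [3], safeguarded [4], or given an adaptive weight [5].

Ai and Zhang [6] reached the short-step complexity in a wide neighborhood by splitting the Newton direction into two parts. Li and Terlaky [7] extended this to semidefinite optimization, where a second-order Mehrotra-type version is also known [8]. For complementarity problems, Liu, Shang and Liu [9] added a corrector damped by the predictor step length. Sayadi Shahraki and Mahdavi-Amiri [10] carried that algorithm over to symmetric cone optimization (SCO), with an optional second corrector.

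The extension involves a choice. In [10], the predictor step length is the largest one for which the *Jordan product* of the two scaled trial points lies in the cone. A modified predictor step also appears in [11]. The usual *ratio test* asks only that the trial points themselves lie in the cone. The two tests agree on the nonnegative orthant, so either one generalizes [9]. Is the product test a convenience of the proof, or does the complexity depend on it?

We show that the complexity depends on it. Let $\theta$ be the step given by the ratio test, and give the corrector a weight $\varphi(\theta)\in[0,\theta]$. With a full centering step and the longest admissible predictor-corrector step, the weight $\theta$ yields $O(r^{3/4}\log\varepsilon^{-1})$ iterations. There are problems and starting points for which it needs $\Omega(r^{3/4})$ iterations to halve the gap, and an exact plane search does no better on them. The weight $\theta^2$ restores the $\sqrt r$ bound, and no weight of larger order does.

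Todd and Ye [12] and Mut and Terlaky [13] proved lower bounds of orders $n^{1/3}$ and $n^{1/2-\epsilon}$ for a constant gap reduction by other adaptive-step methods in linear optimization. Our bound exceeds $\sqrt r$, so it separates the behavior of one algorithm on the orthant from its behavior on general symmetric cones. We know of no earlier analysis that settles this question. To prove the bound, we prescribe a whole run and recover the problem from a positive semidefinite Gram matrix. This general idea is familiar from performance estimation for first-order methods [14].

## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$. We write $x^+$ for the spectral positive part and $x^-=x-x^+$. Put $L(x)s=x\circ s$ and $Q(x)=2L(x)^2-L(x^2)$.

We use the following facts from [15]. The cone $\mathcal K$ is self-dual, $Q(x)\mathcal K\subseteq\mathcal K$, and $Q(Q(x)z)=Q(x)Q(z)Q(x)$. If $x$ has eigenvalues $\lambda_i$, then $L(x)$ and $Q(x)$ act on its Peirce spaces as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Consequently, for $x\succ0$,

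$$L(x)^{-1}=\int_0^\infty Q(\exp(-tx/2))\,dt,\qquad \|Q(x^{1/2})L(x)^{-1}\|_{\rm op}\le1. \tag{1}$$

In particular, $L(x)^{-1}$ preserves $\mathcal K$. The next lemma is a standard use of doubly stochastic maps; compare [16].

**Lemma 1.** *Let $x,s\succ0$, $w=Q(x^{1/2})s$, $a\in\mathbb R$ and $n\succeq0$. If $ae-x\circ s\preceq n$, then $\|(ae-w)^+\|\le\|n\|$ and $\operatorname{Tr}(ae-w)^+\le\operatorname{Tr}n$.*

*Proof.* The map $\Psi=Q(x^{1/2})L(x)^{-1}$ is a self-adjoint contraction. It preserves $\mathcal K$, fixes $e$, and sends $x\circ s$ to $w$. Thus $ae-w\preceq\Psi n$, where $\Psi n\succeq0$ and $\operatorname{Tr}\Psi n=\operatorname{Tr}n$. Take inner products with $(ae-w)^+$ and with its support idempotent. □

## 3. The SCO Problem and the Two Step Tests

Consider the pair

$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:\mathcal A^*y+s=c,\ s\in\mathcal K\}.$$

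We suppress $y$. For a strictly feasible pair, let $\mu=\langle x,s\rangle/r$ and $w=Q(x^{1/2})s$. Fix $0<\beta\le1/3$ and $0<\tau\le1/4$, as in [10]. The neighborhood $\mathcal N(\tau,\beta)$ consists of the strictly feasible pairs with

$$\|(\tau\mu e-w)^+\|\le\beta\tau\mu.$$

Scaling $(x,s)$ to $(Q(u)x,Q(u^{-1})s)$ preserves the spectrum of $w$ [17]. The Nesterov-Todd (NT) element is the unique $u\succ0$ that sends both points to the same point $v$. A tilde denotes this scaling. In $\mathcal N(\tau,\beta)$,

$$\|v\|^2=r\mu,\qquad \lambda_{\min}(v)^2\ge(1-\beta)\tau\mu\ge2\beta\tau\mu. \tag{2}$$

The *direction with right-hand side $h$* is the unique solution of

$$\Delta x\in\ker\mathcal A,\qquad \Delta s\perp\ker\mathcal A,\qquad v\circ(\Delta\tilde x+\Delta\tilde s)=h. \tag{3}$$

The predictor $\Delta_-$ and the centering direction $\Delta_+$ have right-hand sides $h_\mp=(\tau\mu e-v^2)^\mp$. The product test and the ratio test give

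$$\begin{aligned}
\theta_\circ&=\max\{t\in[0,1]:(v+t\Delta\tilde x_-)\circ(v+t\Delta\tilde s_-)\succeq0\},\\
\theta&=\max\{t\in[0,1]:x+t\Delta x_-\succeq0,\ s+t\Delta s_-\succeq0\}.
\end{aligned} \tag{4}$$

A *weight* is a function on $(0,1]$ with $0\le\varphi(\theta)\le\theta$. The correctors $\Delta_-^c$ and $\Delta_+^c$ have right-hand sides

$$h_-^c=-\varphi(\theta)\,\Delta\tilde x_-\circ\Delta\tilde s_-,\qquad h_+^c=-\Delta\tilde x_+\circ\Delta\tilde s_+. \tag{5}$$

In [10], $\theta_\circ$ takes the place of $\varphi(\theta)$. The trial point is

$$(x,s)+\alpha_1(\Delta_-+\Delta_-^c)+\alpha_2\Delta_++\alpha_3\Delta_+^c. \tag{6}$$

With $T=\operatorname{Tr}h_+\le\sqrt r\,\beta\tau\mu$, orthogonality shows that its gap is

$$r\mu'=r\mu-\alpha_1(1-\tau)r\mu+(\alpha_2-\alpha_1)T. \tag{7}$$

## 4. The Ratio-Test Algorithm and Its Convergence Analysis

**Algorithm 1.** The inputs are a weight $\varphi$, an accuracy $\varepsilon>0$ and a pair $(x^0,s^0)\in\mathcal N(\tau,\beta)$.

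**Step 1:** Stop if the gap is at most $\varepsilon$.

**Step 2:** Compute the NT scaling, $\Delta_-$ and $\Delta_+$.

**Step 3:** Compute $\theta$ from (4) and the correctors from (5).

**Step 4:** Set $\alpha_2=1$ and choose any $\alpha_3\in[0,1/4]$. Take the largest $\alpha_1\in[0,1]$ for which (6) belongs to $\mathcal N(\tau,\beta)$.

**Step 5:** Move to that point and return to Step 1.

The choice $\alpha_3=0$ corresponds to the first algorithm of [10]. The interval $[0,1/4]$ contains the values analyzed there for the second. Define

$$M=\sup_{0<\theta\le1}\varphi(\theta)\min\Big\{\frac{\sqrt r}{\theta^2},\frac r{3\sqrt\tau}\Big\},\qquad \Lambda^2=\frac{25}{16}r+M^2 .$$

Bounding the minimum by the geometric mean gives $M^2\le r^{3/2}/(3\sqrt\tau)$. Hence

$$\beta\tau\Lambda^2\le\Big(\frac{25}{192}+\frac1{18}\Big)r^{3/2}\le\frac3{16}r^{3/2}. \tag{8}$$

**Lemma 2.** *In $\mathcal N(\tau,\beta)$ we have $\|L(v)^{-1}(h_-+h_-^c)\|\le\Lambda\sqrt\mu$.*

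*Proof.* The element $g=-L(v)^{-1}h_-$ shares a Jordan frame with $v$, and $0\preceq g\preceq v$. Write $\Delta\tilde x_-=-g/2+\omega$ and $\Delta\tilde s_-=-g/2-\omega$. Then

$$\Delta\tilde x_-\circ\Delta\tilde s_-=g^2/4-\omega^2,\qquad \|\omega\|^2=\|g\|^2/4\le r\mu/4. \tag{9}$$

By (2), $\|L(v)^{-1}\omega^2\|\le r\sqrt\mu/(3\sqrt\tau)$.

The ratio test gives $-v\preceq\theta\omega\preceq v$. Thus $z=Q(v^{-1/2})\omega$ satisfies $\|Q(z)\|_{\rm op}\le\theta^{-2}$. Since $\omega^2=Q(\omega)e=Q(v^{1/2})Q(z)v$, (1) also yields

$$\|L(v)^{-1}\omega^2\|\le\theta^{-2}\sqrt{r\mu}.$$

Finally,

$$L(v)^{-1}(h_-+h_-^c)=\varphi(\theta)L(v)^{-1}\omega^2-\big(g+\tfrac14\varphi(\theta)L(v)^{-1}g^2\big).$$

This is a difference of two elements of $\mathcal K$, with norms at most $M\sqrt\mu$ and $\frac54\sqrt{r\mu}$. Their inner product is nonnegative, which proves the bound. □

Put $F(z)=\frac1{32}+\frac14(z+0.76)^2$ and $t_0=5\sqrt{\beta\tau}/(8\Lambda)$, so that $t_0<0.15$.

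**Lemma 3.** *Let $\alpha_1=t\in[0,4/5]$, $\alpha_2=1$ and $\alpha_3\in[0,1/4]$. The scaled trial point satisfies $\tilde x'\circ\tilde s'\succeq\tau\mu e-n$ for some $n\succeq0$ with*

$$\operatorname{Tr}n\le F\big(t\Lambda/\sqrt{\beta\tau}\big)\,\beta\tau\mu .$$

*For $t=t_0$, the trial point belongs to $\mathcal N(\tau,\beta)$.*

*Proof.* Let $g_+=L(v)^{-1}h_+$. By (2), $\|g_+\|^2\le\beta\tau\mu/2$. As in (9), $h_+^c\succeq-g_+^2/4$ and $\|h_+^c\|\le\|g_+\|^2/2$. Hence $\|L(v)^{-1}h_+^c\|\le\sqrt{\beta\tau\mu/32}$.

Let $(\Delta\tilde x,\Delta\tilde s)$ be the whole scaled step, and put $d=\Delta\tilde x+\Delta\tilde s$. Lemma 2 gives

$$\|d\|\le t\Lambda\sqrt\mu+0.76\sqrt{\beta\tau\mu}.$$

Since $h_-^c\succeq-g^2/4\succeq h_-/4$, we have

$$v^2+h_++t(h_-+h_-^c)\succeq\tau\mu e-(1-5t/4)h_-\succeq\tau\mu e.$$

We may therefore take $n=g_+^2/16+(\Delta\tilde x-\Delta\tilde s)^2/4$. Its trace is $\|g_+\|^2/16+\|d\|^2/4$.

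Now let $t=t_0$. Both $\|\Delta\tilde x\|$ and $\|\Delta\tilde s\|$ are at most $\|d\|<\sqrt{2\beta\tau\mu}$, so the trial point is interior by (2). By (7), $0.85\mu\le\mu'\le\mu+T/r$. Apply Lemma 1 with $n+\tau(T/r)e$ to obtain

$$\|(\tau\mu'e-w')^+\|\le\big(F(5/8)+\tau\big)\beta\tau\mu\le0.77\beta\tau\mu\le\beta\tau\mu'. \qquad\square$$

Since $\mu'\ge\tau\mu>0$ for every $\alpha_1\in[0,1]$, the admissible values in Step 4 form a closed set. The step is thus well defined, and $\alpha_1\ge t_0$.

When $t_0$ is much smaller than $r^{-1/2}$, centering may add more to the gap than the predictor removes. We therefore follow the potential $\Phi=r\mu+\frac43T$.

**Lemma 4.** *Every iteration satisfies $\Phi'\le(1-t_0/14)\Phi$.*

*Proof.* Let $t=\alpha_1$. By (7), $r\mu'\le r\mu+T-\frac34tr\mu$. We claim that

$$T'\le T/4+tr\mu/2. \tag{10}$$

If $t\ge2\beta\tau/\sqrt r$, then $T\le tr\mu/2$, so $\mu'\le\mu$. Thus $T'\le\sqrt r\beta\tau\mu'\le tr\mu/2$.

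Otherwise $t<1/6$, and (8) gives $t\Lambda^2\le3r/8$. For $z\ge5/8$ we have $F(z)\le\frac43z^2$. Lemma 3 therefore gives $\operatorname{Tr}n\le\frac43t^2\Lambda^2\mu\le tr\mu/2$. Lemma 1 gives $T'\le\tau T+\operatorname{Tr}n$, which proves (10).

It follows that $\Phi'\le\Phi-tr\mu/12$. Finally, $\Phi\le\frac{10}9r\mu$. □

Since $r\mu\le\Phi\le\frac{10}9r\mu$, we obtain the upper bound.

**Theorem 5.** *For fixed $\beta,\tau$ and $0<\varepsilon<\langle x^0,s^0\rangle$, Algorithm 1 stops within*

$$O\Big((\sqrt r+M)\log\frac{2\langle x^0,s^0\rangle}{\varepsilon}\Big)$$

*iterations.*

**Remark.** The same step rule gives the $\sqrt r$ bound when the weight is $\theta_\circ$. Indeed, $\theta_\circ^2\omega^2\preceq v^2$. The positivity argument of [10, Lemma 6] then gives

$$\|\theta_\circ L(v)^{-1}\omega^2\|^2=\langle L(v)^{-2}\theta_\circ^2\omega^2,\omega^2\rangle\le\langle e,\omega^2\rangle\le r\mu/4,$$

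so the proofs above apply with $M=\sqrt r/2$. On the orthant, $\theta=\theta_\circ$, because the two factors in (4) have a positive sum.

## 5. Worst-Case Problems

We construct a run on a product of two semidefinite cones and two Lorentz cones. In the first matrix block, each predictor acts on a new small eigenvalue and produces a large corrector. The second block makes the Gram matrix of primal and dual directions positive semidefinite. The Lorentz blocks cancel this Gram matrix, which supplies the orthogonality in (3). One of them also limits the step.

### 5.1. Parameters and Conjugate Pairs

Let $\kappa=300$. We choose a small absolute constant $\gamma>0$, and then a large constant $K=K(\gamma,\beta,\tau)$. Constants hidden in $O(\cdot)$ during the construction are absolute and independent of $\gamma$ and $K$. Vector and matrix norms are Euclidean and Frobenius.

Fix $\theta\in(0,1]$ and an integer $r$ with

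$$\varphi(\theta)\ge K\theta^2,\qquad r\ge K\theta^{-4}. \tag{11}$$

Abbreviate $\varphi(\theta)$ to $\varphi$, and note that $\varphi\le\theta\le1/K$. Set

$$R=\theta^{-2},\qquad \alpha=\frac{\kappa^3}{\varphi R^2},\qquad N=\lfloor\gamma/\alpha\rfloor.$$

For large $K$,

$$\alpha R\le\gamma,\qquad \alpha^{-1}\le\gamma R^2,\qquad \frac{\gamma}{2\alpha}\le N\le\gamma^2R^2,\qquad \alpha r\ge K^2. \tag{12}$$

In each of $N$ iterations, the ratio test will return $\theta$ and Step 4 will return $\alpha$. The values of $\mu$ will be $\mu_k=\rho^k$, where

$$\delta=\beta\tau/\sqrt2,\qquad \eta=2\delta/r,\qquad \rho=1-(1-\tau+\eta)\alpha+\eta.$$

We have $1-\alpha\le\rho\le1$, so $1-\gamma\le\mu_k\le1$ for $k\le N$.

In a matrix block, fix a diagonal sign matrix $J$ and define $\bar X=JXJ$. Call $X$ *even* if $\bar X=X$ and *odd* if $\bar X=-X$. The symmetric form $[X,Y]=\langle X,\bar Y\rangle$ satisfies

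$$[X,X]=\|X_{\rm even}\|^2-\|X_{\rm odd}\|^2.$$

In a Lorentz block, define $\bar x=(x_0,-x_1,\dots,-x_m)$, $q(x,z)=x^T\bar z$ and $q(x)=q(x,x)$. Then $\langle x,\bar z\rangle=2q(x,z)$. All our iterates and directions will satisfy $s=\bar x$ and $\Delta s=\overline{\Delta x}$.

**Lemma 6.** *For such pairs the following hold.*

1) *Let $X=HVH^T$ and $\Delta X=HDH^T$, where $H^TJH=J$ and $V\succ0$ is diagonal. Up to an orthogonal change of basis, $v=V$, $\Delta\tilde x=D$ and $\Delta\tilde s=\bar D$.*

2) *In a Lorentz block with $x\succ0$,*
$$v^2=q(x)e,\qquad v\circ(\Delta\tilde x+\Delta\tilde s)=2q(x,\Delta x)e,\qquad \Delta\tilde x\circ\Delta\tilde s=q(\Delta x)e.$$

*Proof.* In 1), $\bar X=H^{-T}VH^{-1}$ and $\overline{\Delta X}=H^{-T}\bar DH^{-1}$. If $H=PO$ is the polar decomposition, then $P^{-1}XP^{-1}=P\bar XP=OVO^T$. So the NT element is $P^{-1}$.

In 2), $\bar x=q(x)x^{-1}$, and the NT element is $u=q(x)^{1/4}x^{-1/2}$. It satisfies $\bar u=u^{-1}$. Thus $Q(u)$ preserves $q$, and $\Delta\tilde s=\overline{\Delta\tilde x}$. The formulas follow from $v=\sqrt{q(x)}\,e$. □

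### 5.2. The Two Matrix Blocks

For $z>1/2$, define

$$G_k(z)=z-\frac{\tau\mu_k}z,\qquad I_k(z)=z-\frac\alpha2G_k(z)-\frac{\alpha\varphi}8\frac{G_k(z)^2}z.$$

Then $0<G_k(z)\le z$ and $(1-\alpha)z\le I_k(z)\le z$.

All diagonal entries of $V$ will exceed $1/2$, so $h_+=0$ in the matrix blocks. At iteration $k$, we choose odd symmetric matrices $\Omega,\Omega^c$ with $\Omega^2$ diagonal, and put

$$D^-=-\tfrac12G_k(V)+\Omega,\qquad D^c=\frac{\kappa^3}{2R^2}V^{-1}\Big(\Omega^2-\tfrac14G_k(V)^2\Big)+\Omega^c. \tag{13}$$

By Lemma 6, these satisfy the last equation of (3) with right-hand sides $h_-$ and $\alpha h_-^c$. Define

$$Z_k^-=HD^-H^T,\qquad Z_k^c=HD^cH^T,\qquad X_{k+1}=X_k+\alpha Z_k^-+Z_k^c.$$

In the current frame, the new diagonal entries are

$$I_k(V_{ii})+\frac{\kappa^3(\Omega^2)_{ii}}{2R^2V_{ii}}. \tag{14}$$

Let $\nu_0=2^{-1/2}$ and $\nu_{k+1}=I_k(\nu_k)$. For vectors, write $a\odot b=ab^T+ba^T$.

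**The diagonal block.** Its order is $r-2N-8$, and its standard basis is $u_*,u_0,u_1,\dots$. The sign of $u_*$ is positive and all other signs are negative. Start from the diagonal matrix with entry $\pi_0=R$ at $u_*$ and $\nu_0$ elsewhere.

Let $\pi_k$ be the entry of $X_k$ at $u_*$. Take $H=I$ and

$$\Omega=\omega_{0k}\,u_*\odot u_k,\qquad \Omega^c=-\alpha\Omega,$$

$$\theta^2\omega_{0k}^2=\Big(\pi_k-\frac\theta2G_k(\pi_k)\Big)\Big(\nu_k-\frac\theta2G_k(\nu_k)\Big). \tag{15}$$

The iterates stay diagonal, and the entry of $X_k$ at $u_k$ is $\nu_k$. By (15), the ratio test in this block returns exactly $\theta$.

By (12) and (14), $\pi_{k+1}=\pi_k+O(\alpha R)$, so $\pi_k=R(1+O(\gamma))$. Hence $\omega_{0k}\le R$, and the second term of (14) at $u_k$ lies in $[\kappa^3/3,\kappa^3]$.

**The moving block.** Its order is $2N+4$, and its standard basis is

$$e_*,\ b_0,\ b_0',\ e_0,\dots,e_N,\ e_0',\dots,e_{N-1}'.$$

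Only $e_*$ and $b_0'$ have positive sign. The iterates will have the form

$$X_k=\sigma_ka_ka_k^T+\pi_k'b_kb_k^T+\pi_k''b_k'b_k'^T+\nu_k\big(a_ka_k^T-b_kb_k^T+b_k'b_k'^T-J\big), \tag{16}$$

where $a_k,b_k,b_k'$ are $J$-orthonormal with signs $+,-,+$. Any completion to a $J$-orthonormal basis gives $X_k=HVH^T$, with entry $\nu_k$ of $V$ on each added vector. Start with

$$a_0=\sqrt2\,e_*+e_0,\qquad \sigma_0=\kappa^2,\qquad \pi_0'=\pi_0''=\kappa R.$$

At iteration $k$, we select a fourth $J$-orthonormal vector $f_k$, necessarily of negative sign. Put

$$h_k=3(\sigma_k+\nu_k),\qquad \omega_{1k}^2=\frac{2h_k\sigma_kR^2}{\kappa^3},\qquad \omega_{2k}^2=\frac{2h_k\nu_kR^2}{\kappa^3}.$$

The matrix $\Omega$ has entries $\omega_{1k}$ at $(a_k,b_k)$ and $\omega_{2k}$ at $(f_k,b_k')$. The matrix $\Omega^c$ has an entry $\lambda$ at $(a_k,f_k)$. Apart from the symmetric entries, all others vanish. On the ordered vectors $a_k,f_k,b_k,b_k'$, the next iterate is

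$$W(\lambda)=\begin{pmatrix}
I_k(\sigma_k)+h_k&\lambda&\alpha\omega_{1k}&0\\
\lambda&\nu_{k+1}+h_k&0&\alpha\omega_{2k}\\
\alpha\omega_{1k}&0&I_k(\pi_k')+h_k\sigma_k/\pi_k'&0\\
0&\alpha\omega_{2k}&0&I_k(\pi_k'')+h_k\nu_k/\pi_k''
\end{pmatrix}.$$

On the remaining vectors it is $\nu_{k+1}I$. Let $J_4=\operatorname{diag}(1,-1,-1,1)$.

**Lemma 7.** *Suppose that $\sigma_k,\nu_k,\pi_k',\pi_k''$ differ from their initial values by at most a sufficiently small fixed fraction. There are $\lambda=2\sqrt3(\sigma_k+\nu_k)+O(\alpha)$ and a $J_4$-orthogonal matrix*

$$U=\begin{pmatrix}2&\sqrt3\\ \sqrt3&2\end{pmatrix}\oplus I_2+O(\alpha)$$

*such that $W(\lambda)=U\operatorname{diag}(\sigma_{k+1},\nu_{k+1},\pi_{k+1}',\pi_{k+1}'')U^T$. Each of these four numbers is $1+O(\alpha)$ times its predecessor.*

*Proof.* Partition the indices as $\{1,2\},\{3\},\{4\}$. Consider the map $(E,B)\mapsto\exp(E)B\exp(E)^T$, where $B$ is symmetric and block diagonal, $E$ has zero diagonal blocks, and $EJ_4+J_4E^T=0$.

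At $E=0$ and $B=\operatorname{diag}(0,0,1,1)$, its derivative is invertible. Indeed, the off-block entries of the derivative are $E_{13},E_{14},E_{23},E_{24},2E_{34}$.

For $\lambda$ near $\lambda_0=2\sqrt3(\sigma_k+\nu_k)$, the matrix $W(\lambda)/(\kappa R)$ is close to this base point, and its off-block entries are $O(\alpha)$. The inverse function theorem gives

$$W(\lambda)=\exp(E)B\exp(E)^T,\qquad E=O(\alpha),$$

continuously in $\lambda$. Since $EB+BE^T$ has zero diagonal blocks, the blocks of $B$ differ from those of $W(\lambda)$ by $O(\alpha^2R)=O(\alpha)$.

The leading block of $B$ thus has entries

$$B_{11}=4\sigma_k+3\nu_k+O(\alpha),\quad B_{22}=3\sigma_k+4\nu_k+O(\alpha),\quad B_{12}=\lambda+O(\alpha).$$

It is the image of $\operatorname{diag}(\sigma',\nu')$ under the hyperbolic rotation of angle $t$, where

$$\sigma'-\nu'=B_{11}-B_{22},\quad \sigma'+\nu'=\sqrt{(B_{11}+B_{22})^2-4B_{12}^2},\quad \tanh2t=\frac{2B_{12}}{B_{11}+B_{22}}.$$

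Without the error terms, $\lambda=\lambda_0$ gives $(\sigma',\nu')=(\sigma_k,\nu_k)$, $\cosh t=2$ and $\partial\nu'/\partial\lambda=-4\sqrt3$. By the intermediate value theorem, some $\lambda=\lambda_0+O(\alpha)$ gives exactly $\nu'=\nu_{k+1}$. Take for $U$ the product of $\exp(E)$ and this rotation. □

**Lemma 8.** *The vectors $f_k$ can be chosen so that (16) holds for all $k\le N$, with $\|a_k\|\le2$, and so that Lemma 7 applies at every step. With $m_k=a_k-e_k$,*

$$\begin{gathered}
m_{k+1}=m_k+\sqrt\alpha\,e_k'+O(\alpha),\qquad b_{k+1}=b_k+O(\alpha),\qquad b_{k+1}'=b_k'+O(\alpha),\\
\sqrt3f_k=e_{k+1}-2e_k-m_k+\sqrt\alpha\,e_k'+O(\alpha).
\end{gathered} \tag{17}$$

*The predictor step of length $\theta$ is feasible in this block.*

*Proof.* We maintain the hypothesis of Lemma 7 and the following properties of $a_k,b_k,b_k'$:

- their norms are at most $2$;
- their coordinates along $e_l$ for $l>k$, and along $e_l'$ for $l\ge k$, vanish;
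- their coordinates along $e_k$ are $1+O(\alpha)$, $O(\alpha)$ and $O(\alpha)$.

The $J$-orthogonal projection of $e_k$ onto the complement of these three vectors is $e_k+a_k+O(\alpha)$. Its $J$-square is $-2+O(\alpha)$. Rescale it by $1+O(\alpha)$ to a vector $n_k$ of $J$-square $\alpha-2$, and put

$$f_k=(e_{k+1}+\sqrt\alpha\,e_k'-n_k)/\sqrt3.$$

This vector has $J$-square $-1$ and is $J$-orthogonal to the other three.

Let $a_{k+1},b_{k+1},b_{k+1}'$ be columns $1,3,4$ of $(a_k,f_k,b_k,b_k')U$. The second column carries the value $\nu_{k+1}$, as do all the remaining basis vectors, so (16) persists. The form of $U$ gives (17).

The new coordinates along $e_{k+1}$ are entries of the second row of $U/\sqrt3$. Their error constants therefore come from Lemma 7 alone and do not grow with $k$.

Summing the increments gives $m_k=\sqrt2e_*+O(\sqrt\gamma)$, $b_k=b_0+O(\gamma)$ and $b_k'=b_0'+O(\gamma)$. The four scalars change by a fraction $O(\gamma)$. For small $\gamma$ this closes the induction.

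Finally, $\theta^2\omega_{1k}^2<\sigma_k\pi_k'/4$ and $\theta^2\omega_{2k}^2<\nu_k\pi_k''/4$. Hence $V+\theta D^-\succeq V/2+\theta\Omega\succ0$, and the same holds for its conjugate. □

### 5.3. The Gram Matrix

From now on, $Z_k^-$ and $Z_k^c$ denote the directions in both matrix blocks together.

**Lemma 9.** *For all $\xi,\zeta\in\mathbb R^N$, the matrix $Z=\sum_{k<N}(\xi_kZ_k^-+\zeta_kZ_k^c)$ satisfies $[Z,Z]\ge2\|\zeta\|^2$.*

*Proof.* Put

$$\Xi_k=\sum_{l\ge k}\xi_l,\qquad S=\|\xi\|^2+\alpha\sum_{k\ge1}\Xi_k^2,\qquad \|\xi\|_*^2=\Xi_0^2+S.$$

We use summation by parts and, for orthonormal vectors $o_k$, an elementary norm bound:

$$\sum\xi_kt_k=\Xi_0t_0+\sum\Xi_{k+1}(t_{k+1}-t_k),\qquad \Big\|\sum t_k\odot o_k\Big\|\le2\Big(\sum\|t_k\|^2\Big)^{1/2}. \tag{18}$$

Call a sequence *slow* if its first term is $O(1)$ and its increments are $O(\alpha)$. Since $N\alpha\le\gamma$, a slow sequence satisfies $t_k=t_0+O(\gamma)$ and

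$$\sum\xi_kt_k=\Xi_0t_0+O(\sqrt\gamma\,\|\xi\|_*). \tag{19}$$

For slow vectors $t_k$, the increment of $t_k\odot m_k$ is $\sqrt\alpha\,t_k\odot e_k'+O(\alpha)$. Thus (18) gives

$$\begin{aligned}
\sum\xi_k\,t_k\odot m_k&=t_0\odot\hat m+O(\sqrt\gamma\,\|\xi\|_*),\\
\sum\xi_k\,t_k\odot o_k&=t_0\odot\sum\xi_ko_k+O(\gamma\|\xi\|),
\end{aligned} \tag{20}$$

where $\hat m=\sqrt2\,\Xi_0e_*+\sqrt\alpha\sum\Xi_{k+1}e_k'$.

*Predictors in the moving block.* Omitting the index $k$, the predictor is

$$\begin{aligned}
\omega_1b\odot a+\omega_2b'\odot f-\tfrac12\big[&(G(\pi')-G(\nu))bb^T+(G(\pi'')+G(\nu))b'b'^T\\
&+(G(\sigma)+G(\nu))aa^T-G(\nu)J\big].
\end{aligned}$$

After division by $R$, the vectors $\omega_1b$, $\omega_2b'$ and the first two terms in brackets are slow. The $aa^T$ terms contribute $O(\sqrt N\|\xi\|)$ to the sum. The $J$ terms contribute $O(\sqrt N\|\xi\|_*)$, by (19).

Let $\hat e=\sum\xi_ke_k$ and $\hat e_+=\sum\xi_ke_{k+1}$. By (12), (17), (19) and (20), the sum of the predictors is $P+O(\sqrt\gamma R\|\xi\|_*)$, where

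$$P=-\frac{\kappa R}2\Xi_0(b_0b_0^T+b_0'b_0'^T)+\omega_{10}\,b_0\odot(\hat m+\hat e)+\frac{\omega_{20}}{\sqrt3}\,b_0'\odot(\hat e_+-2\hat e-\hat m).$$

Reading off the signs of the basis vectors gives

$$\|P_{\rm even}\|^2\ge\tfrac12\kappa^2R^2\Xi_0^2+2\omega_{10}^2S,\qquad \|P_{\rm odd}\|^2\le4\omega_{10}^2\Xi_0^2+6\omega_{20}^2S.$$

Here $6\kappa R^2\le\omega_{10}^2\le7\kappa R^2$ and $\omega_{20}^2\le7R^2/\kappa$. As $\kappa=300$,

$$\tfrac12\|P_{\rm even}\|^2-2\|P_{\rm odd}\|^2\ge5\kappa R^2\|\xi\|_*^2. \tag{21}$$

*Correctors in the moving block.* By (13) and Lemma 7, the $k$th corrector term is

$$h_k(a_ka_k^T+f_kf_k^T)+\lambda\,a_k\odot f_k+O(1/R)=\frac{\sigma_k+\nu_k}2(a_{k+1}+a_k)\odot(a_{k+1}-a_k)+O(1/R).$$

We have $a_{k+1}-a_k=e_{k+1}-e_k+\sqrt\alpha\,e_k'+O(\alpha)$. Apply (18) to these three orthonormal families, and use $\sqrt N/R\le\gamma$ for the errors. The sum of the correctors then has norm at most $10\kappa^2\|\zeta\|$.

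For any $Y$,

$$[P+Y,P+Y]\ge\tfrac12\|P_{\rm even}\|^2-2\|P_{\rm odd}\|^2-2\|Y\|^2.$$

By (21), the moving block therefore contributes at least

$$(5\kappa-O(\gamma))R^2\|\xi\|_*^2-400\kappa^4\|\zeta\|^2. \tag{22}$$

*The diagonal block.* Its odd part has squared norm

$$2\sum\omega_{0k}^2(\xi_k-\alpha\zeta_k)^2\le4R^2\|\xi\|^2+4\|\zeta\|^2.$$

From its even part, keep only the diagonal entries at $u_0,\dots,u_{N-1}$. On these entries, $Z_k^c$ consists of a term of size at least $\kappa^3/3$ at $u_k$ and terms $O(R^{-2})$ everywhere. Since $N/R^2\le\gamma^2$, the correctors sum to a vector of norm at least $\kappa^3\|\zeta\|/4$.

On the same entries, $Z_0^-$ has norm $O(\sqrt N)$. The increment $Z_{k+1}^--Z_k^-$ is $O(1)$ at $u_k$ and $O(\alpha)$ at each other entry. By (18) and (12), the predictors sum to a vector of norm

$$O(\alpha^{-1/2}\|\xi\|_*)=O(\sqrt\gamma R\|\xi\|_*).$$

This block thus contributes at least

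$$(\kappa^6/32-4)\|\zeta\|^2-(4+O(\gamma))R^2\|\xi\|_*^2.$$

Adding (22) proves the lemma for small $\gamma$. □

### 5.4. The Lower Bound

**Theorem 10.** *For fixed $\beta,\tau$ there are constants $K,c_0>0$ with the following property. Let $\varphi$ be a weight, and let $\theta,r$ satisfy (11). There are an SCO problem of rank $r$ and a starting pair in $\mathcal N(\tau,\beta)$ for which Algorithm 1 needs more than $c_0\varphi(\theta)\theta^{-4}$ iterations to halve the gap.*

*The same holds if Step 4 minimizes the gap over all $(\alpha_1,\alpha_2,\alpha_3)\in[0,1]^3$ for which (6) belongs to $\mathcal N(\tau,\beta)$.*

*Proof.* Give $\mathbb R^{3N}$ the basis $\epsilon_k^-,\epsilon_k^c,\epsilon_k^+$, $k<N$. Let the linear map $Z$ send these vectors to $Z_k^-,Z_k^c,0$. Write $\zeta_k$ for the coordinate of $z$ along $\epsilon_k^c$, and set

$$\chi=\tau-(\tau-\delta)\rho,\qquad \Gamma_1(z)=\chi\sum\mu_k\zeta_k^2,\qquad \Gamma_2(z)=\tfrac12[Zz,Zz]-\Gamma_1(z).$$

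Since $0<\chi<1$, Lemma 9 shows that both forms are positive semidefinite. Put

$$d_k=\alpha\epsilon_k^-+\epsilon_k^c+\epsilon_k^+,\qquad z_k=\sum_{j<k}d_j.$$

*The Lorentz blocks.* Given a positive semidefinite form $\Gamma$ and $w_0>0$, define recursively

$$\begin{gathered}
h_k^\pm=(\tau\mu_k-w_k)^\pm,\qquad h_k^c=\alpha\varphi\,\Gamma(\epsilon_k^-),\\
w_{k+1}=w_k+\alpha h_k^-+h_k^c+h_k^+-\Gamma(d_k).
\end{gathered} \tag{23}$$

Define a linear functional by $\ell(\epsilon_k^\bullet)=h_k^\bullet/2+\Gamma(z_k,\epsilon_k^\bullet)$ for $\bullet\in\{-,c,+\}$. In the Lorentz algebra of dimension $3N+2$, let

$$Yz=\Big(\frac{\ell(z)}{\sqrt{w_0}},\frac{\ell(z)}{\sqrt{w_0}},\Gamma^{1/2}z\Big),\qquad x^k=\sqrt{w_0}\,e+Yz_k.$$

Direct substitution gives

$$q(Yz,Yz')=-\Gamma(z,z'),\qquad 2q(x^k,Y\epsilon_k^\bullet)=h_k^\bullet,\qquad q(x^k)=w_k. \tag{24}$$

Every point $\sqrt{w_0}e+Yz$ has $x_0-x_1>0$, so it is interior whenever $q>0$. By Lemma 6, the three vectors $Y\epsilon_k^\bullet$ satisfy the last equation of (3) with right-hand sides $h_-$, $\alpha h_-^c$ and $h_+$.

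For the first Lorentz block, take $\Gamma=\Gamma_1$ and $w_0=\tau-\delta$. Then (23) gives $w_k=(\tau-\delta)\mu_k$. The predictor vanishes in this block.

For the second, take $\Gamma=\Gamma_2$ and choose $w_0$ so that the total initial gap is $r$. The other blocks contribute at most $r/2+O(R^2)$, so $r/5\le w_0\le r/2$. Computing in the frame $H$ with (13), we find

$$\Gamma_2(\epsilon_k^-)=O(r),\qquad \Gamma_2(\epsilon_k^c)=O(1+r/R^4)=O(\alpha r).$$

Thus $w_{k+1}=w_k+O(\alpha r)$, and $w_k\ge r/6$ for all $k\le N$. The predictor step of length $\theta$ is feasible here, since its value of $q$ is at least $(1-\theta)r/6-O(\theta^2r)>0$.

*The problem.* The product of the four blocks has rank $r$. Let $\mathcal V$ be the range of $z\mapsto(Zz,Y_1z,Y_2z)$, where $Y_i$ belongs to $\Gamma_i$. By (24), the inner product of the image of $z$ with the conjugate of the image of $z'$ is

$$[Zz,Zz']-2\Gamma_1(z,z')-2\Gamma_2(z,z')=0.$$

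Hence $\bar{\mathcal V}\perp\mathcal V$. Let $x^k$ now denote the point in the whole product, and let $s^k=\bar x^k$. Choose a surjective $\mathcal A$ with kernel $\mathcal V$, and put $b=\mathcal Ax^0$ and $c=s^0$. All pairs $(x^k,s^k)$ are strictly feasible.

Suppose that the $k$th pair has gap $r\mu_k$, as it does for $k=0$. By uniqueness in (3), its predictor and centering direction are the constructed ones. The ratio test returns $\theta$: the diagonal block gives this value, and the other blocks allow it. The constructed corrector term is therefore $\alpha\Delta_-^c$.

Also $\Delta_+^c=0$, because $Z\epsilon_k^+=0$ and $\Gamma_i(\epsilon_k^+)=0$. The step $(\alpha_1,\alpha_2)=(\alpha,1)$ thus leads to $(x^{k+1},s^{k+1})$, whatever $\alpha_3$ is. Since $T=2\delta\mu_k$, (7) shows that this pair has gap $r\mu_{k+1}$.

For each pair, only the two eigenvalues of the first Lorentz block lie below $\tau\mu_k$. Their deficit has norm $\sqrt2\delta\mu_k=\beta\tau\mu_k$. All the pairs therefore belong to $\mathcal N(\tau,\beta)$.

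*The step lengths.* Consider any admissible step from the $k$th pair, and write $\alpha_1=t\alpha$. By (7),

$$\mu'=\mu_k\big(1-(1-\tau+\eta)\alpha t+\eta\alpha_2\big).$$

The double eigenvalue of the first Lorentz block becomes $\mu_k(\tau-\delta+\delta\alpha_2-\chi t^2)$. It must be at least $(\tau-\delta)\mu'$. With $\delta'=\delta-(\tau-\delta)\eta$, this condition reads

$$\chi t^2\le\delta'\alpha_2+(\chi-\delta')t.$$

For large $K$ we have $0<\chi\le2\delta'$. Using $t^2\ge2t-1$, we obtain $1-t\ge(1-\alpha_2)/3\ge0$. Hence $\alpha$ is the largest admissible value of $\alpha_1$. Moreover,

$$\mu'-\mu_{k+1}\ge\mu_k\big(\tfrac34\alpha-3\eta\big)(1-t),$$

and $\frac34\alpha>3\eta$ by (12). Since $t=1$ forces $\alpha_2=1$, the pair $(\alpha,1)$ is also the unique minimizer of the gap.

Both step rules therefore follow the constructed run. During its $N\ge\gamma\varphi(\theta)\theta^{-4}/(2\kappa^3)$ iterations, $\mu_k\ge1-\gamma>1/2$. □

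**Theorem 11.** *Fix $0<\beta\le1/3$, $0<\tau\le1/4$ and a weight $0\le\varphi(\theta)\le\theta$. Let $N_\varphi(r)$ be the largest number of iterations that Algorithm 1 needs to halve the gap, over all SCO problems of rank $r$ and all starting pairs in $\mathcal N(\tau,\beta)$.*

1) *If $\varphi(\theta)=\theta^p$ with $1\le p<2$, then $N_\varphi(r)=\Theta(r^{1-p/4})$. In particular, $\varphi(\theta)=\theta$ gives $\Theta(r^{3/4})$.*

2) *$N_\varphi(r)=O(\sqrt r)$ if and only if $\sup_\theta\varphi(\theta)/\theta^2<\infty$.*

*Proof.* For 1), a weighted geometric mean gives

$$M\le(\sqrt r)^{p/2}\Big(\frac r{3\sqrt\tau}\Big)^{1-p/2}=O(r^{1-p/4}),$$

so Theorem 5 provides the upper bound. For large $r$, the value $\theta=(K/r)^{1/4}$ satisfies (11), and Theorem 10 provides the lower bound.

For 2), a finite supremum gives $M=O(\sqrt r)$. Otherwise, choose $\theta_j$ with $\varphi(\theta_j)/\theta_j^2\to\infty$ and put $r_j=\lceil K\theta_j^{-4}\rceil$. Theorem 10 gives $N_\varphi(r_j)/\sqrt{r_j}\to\infty$. □

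## 6. Concluding Remarks

The product test in [10] cannot be exchanged for the ratio test without loss. Under the longest-step rule, the exchange costs a factor of order $r^{1/4}$ in the worst case, with or without the second corrector. An implementation that uses the ratio test can keep the $\sqrt r$ bound by squaring its result.

The lower bound concerns a constant reduction of the gap under the two step rules of Theorem 10. Its starting pair lies in the wide neighborhood but is not central. Its constants are very large, so it makes no prediction about typical problems, and we report no numerical tests. We have not proved a matching upper bound for the exact plane search. We also leave open whether the slowdown can occur from a central start, or persist under every step rule.
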